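# A Stability Analysis of Random Reshuffling vs Independent Sampling: Learning Rate Thresholds without Per-Example Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability is a standard tool for deciding which minima stochastic gradient descent (SGD) can settle in. When mini-batches are drawn independently, the largest mean-square stable learning rate is known exactly. Models are usually trained with random reshuffling (RR), however, and it has been unclear whether this threshold carries over. Existing constant-step analyses of RR require every update to be nonexpansive, while independent sampling can remain stable when single updates expand by a factor of order $\sqrt n$. We prove that RR is stable up to a universal fraction of the exact independent-sampling threshold. The result holds for arbitrary positive semidefinite per-example Hessians, in every dimension, and for every batch size dividing the number of examples. We also show that the fraction must be less than one, that no such fraction exists when one shuffle is reused, and that RR can be more stable than independent sampling by a factor quadratic in the epoch length, but no more.

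## 1 Introduction

An overparameterized model has many minima that fit the training data, and SGD with a fixed learning rate is attracted to only some of them. Linear stability analysis describes this selection through the Hessians of the individual examples (Wu et al., 2018; Ma and Ying, 2021). It has been used to relate the learning rate and batch size to flatness (Wu and Su, 2023) and to the alignment between examples (Dexter et al., 2024). Mulayoff and Michaeli (2024) found the exact learning rate $\eta_{\rm iid}$ at which a minimum loses mean-square stability.

These results assume that batches are drawn independently. In practice the data are permuted at the start of each epoch, and every example is used once. The theory of this scheme has recently reached constant step sizes (Z. Liu, 2026; Chen and Zhang, 2026). The step size in that theory is limited by the smoothness of the worst component, so that no update increases distances. The threshold $\eta_{\rm iid}$ has no such limit. A very sharp example can be harmless because other examples damp the directions that it excites.

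Does this collective damping survive shuffling? An example that has been used cannot provide damping again until the next epoch, and the unused examples may form an unstable problem by themselves. The known route to a general comparison is also closed, since the noncommutative arithmetic–geometric mean inequality conjectured by Recht and Ré (2012) is false (Lai and Lim, 2020; De Sa, 2020). We therefore ask: *if a minimum is stable under independent sampling, by how much must the learning rate be reduced to keep it stable under reshuffling?*

We show that a universal constant factor is enough.

**Contributions.** Let $n$ be the number of examples, $B$ the batch size and $m=n/B$ the number of steps per epoch. Let $\eta_{\rm RR}$ be the first learning rate at which RR is unstable.

- **Stability transfers to reshuffling.** We prove $\eta_{\rm RR}\ge\eta_{\rm iid}/16$ for $B=1$ and $\eta_{\rm RR}\ge\eta_{\rm iid}/512$ for all $B$, with a linear convergence rate. This can exceed the range allowed by per-example smoothness by a factor of order $\sqrt n$, even for $B=1$.

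- **Limits of the comparison.** There is a problem with three examples on which independent sampling converges and RR diverges almost surely at the same learning rate. In the other direction, $\eta_{\rm RR}\le m^2\eta_{\rm iid}$ always holds, and this order is attained.

- **Linear scaling and flatness.** For rank-one Hessians of equal norm and batches up to the critical size, $\eta_{\rm RR}$ equals $B/\operatorname{Tr}H$ up to universal constants.

- **Fresh permutations are needed.** A fixed order can diverge at a learning rate of order $\eta_{\rm iid}/\sqrt n$.

## 2 Background

**Linearized dynamics.** Let $L=\frac1n\sum_i\ell_i$, and suppose that $w^\star=0$ minimizes every $\ell_i$. Put $H_i=\nabla^2\ell_i(0)\succeq0$ and $H=\frac1n\sum_iH_i\ne0$. A step on a batch $\mathcal B$ of size $B$ linearizes to
$$w\mapsto(I-\eta H_{\mathcal B})w,\qquad H_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}H_i .$$
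Every $H_i$ vanishes on $\ker H$, so we restrict to its orthogonal complement, of dimension $d$. Let $\mu>0$ and $\lambda_{\max}$ be the extreme eigenvalues of $H$ there. We assume $n=mB$ with $m\ge2$. For $m=1$, both methods below are gradient descent.

**Sampling schemes.** *Independent sampling* draws a fresh uniform subset of size $B$ at each step. *Random reshuffling* draws a fresh uniform permutation at each epoch and cuts it into batches $\mathcal B_1,\dots,\mathcal B_m$. One epoch multiplies $w$ by
$$\Phi=(I-\eta H_{\mathcal B_m})\cdots(I-\eta H_{\mathcal B_1}).$$

**Second moments.** Identify $\mathbb R^d\otimes\mathbb R^d$ with the $d\times d$ matrices under the Frobenius inner product. Then $A^{\otimes2}=A\otimes A$ acts as $X\mapsto AXA^\top$. Write $A\oplus A=A\otimes I+I\otimes A$. The matrix $\mathbb E[ww^\top]$ evolves by
$$T_{\rm iid}(\eta)=\mathbb E\,(I-\eta H_{\mathcal B})^{\otimes2}\quad\text{per step},\qquad T_{\rm RR}(\eta)=\mathbb E\,\Phi^{\otimes2}\quad\text{per epoch}.$$
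Both operators are symmetric, the second because $\Phi^\top$ and $\Phi$ have the same law. If $T$ is either operator and $\Psi_k$ is the corresponding product of $k$ independent factors, then
$$\|T\|^k=\|\mathbb E\,\Psi_k^{\otimes2}\|\le\mathbb E\|\Psi_k\|_F^2=\langle I,T^kI\rangle\le d\,\|T\|^k.\tag{1}$$

**Definition 1 (Stability threshold).** A scheme is *stable* at $\eta$ if $\mathbb E\|w_k\|^2\to0$ for every $w_0$. By (1), this is equivalent to $\|T(\eta)\|<1$. Its *threshold*, written $\eta_{\rm iid}$ or $\eta_{\rm RR}$, is the supremum of all $\eta_0$ such that it is stable throughout $(0,\eta_0)$.

Mulayoff and Michaeli (2024) proved that independent sampling is stable exactly for $0<\eta<\eta_{\rm iid}$, and that
$$\eta_{\rm iid}=\max\{\eta:\ \eta\,\mathbb E H_{\mathcal B}^{\otimes2}\preceq H\oplus H\},\tag{2}$$
where
$$\mathbb EH_{\mathcal B}^{\otimes2}=(1-p)H^{\otimes2}+\frac pn\sum_iH_i^{\otimes2},\qquad p=\frac{n-B}{B(n-1)}.$$

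## 3 Main Results

### 3.1 SGD under Random Reshuffling

Our main result uses no information about the data beyond (2).

**Theorem 3.1 (Linear stability of RR).** *Let $C_1=16$, and let $C_B=512$ for $B\ge2$. For any positive semidefinite $H_1,\dots,H_n$ and any $0<\eta\le\eta_{\rm iid}/C_B$,*
$$\|T_{\rm RR}(\eta)\|\le e^{-m\eta\mu/10}.$$
*In particular $\eta_{\rm RR}\ge\eta_{\rm iid}/C_B$. After $k$ epochs,*
$$\|\mathbb E[w_kw_k^\top]\|_F\le e^{-km\eta\mu/10}\|w_0\|^2 .$$

The proof is in Appendices B.1–B.3.

**Discussion.** Independent sampling satisfies $\|T_{\rm iid}\|^m\ge(1-\eta\mu)^{2m}$, as its mean iterate shows. RR therefore matches its rate up to a constant in the exponent. The main content of the theorem is the range of $\eta$: every sufficient condition for stability under independent sampling now gives one for RR. The theorem also covers a fixed preconditioner $P\succ0$, by replacing $H_i$ with $P^{1/2}H_iP^{1/2}$.

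The proof attaches to each example a $2\times2$ matrix whose square is zero. This enforces the rule that no example is used twice, and it expresses an epoch through powers of a deterministic operator on a larger space. That operator can expand, at a rate governed by the total curvature of a subset $U$ of the examples. Condition (2) bounds this curvature by a small part of the full curvature plus a multiple of $|U|$. A change of norm, spread over the epoch, pays for the second term.

The conclusion extends to the original nonlinear iteration.

**Corollary 3.2 (Local convergence).** *Suppose that each $\ell_i$ is $C^2$, and that $w^\star$ lies on a $C^1$ manifold $\mathcal M$ of common minimizers whose tangent space at $w^\star$ is $\ker H$. Let $0<\eta\le\eta_{\rm iid}/C_B$. The probability that RR started at $w_0$ converges to a point of $\mathcal M$ tends to one as $w_0\to w^\star$.*

### 3.2 Limits of the Comparison

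We next show that a loss in Theorem 3.1 is unavoidable, and we determine how large the gain from shuffling can be.

**Theorem 3.3.**

1. *There is an instance with $n=3$, $d=2$ and $B=1$ on which, at $\eta=1$, independent sampling is stable and RR diverges almost surely from almost every starting point.*
2. *Every instance satisfies $\eta_{\rm RR}\le 2m/\lambda_{\max}\le m^2\eta_{\rm iid}$.*
3. *For $B=1$ and every $n\ge2$, there are instances with $\eta_{\rm RR}\ge\frac23n^2\eta_{\rm iid}$ and with $\eta_{\rm RR}\lambda_{\max}$ arbitrarily close to $2n$.*

The proof is in Appendix B.5.

**Discussion.** Together, the two theorems give
$$\frac1{C_B}\le\frac{\eta_{\rm RR}}{\eta_{\rm iid}}\le m^2,$$
and for $B=1$ both sides have the right order. Part 3 also shows that RR can be stable at minima almost $n$ times sharper than gradient descent allows. Flatness guarantees proved for independent sampling therefore need an additional assumption before they can be applied to shuffled training.

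### 3.3 Linear Scaling and Flatness: Realization for Normalized Gradients

For the squared loss at an interpolating minimum, $H_i=g_ig_i^\top$, where $g_i$ is the gradient of the model output on example $i$. When these gradients have equal norms, we can locate the threshold of RR from both sides.

**Theorem 3.4.** *Suppose that $H_i=g_ig_i^\top$ with all $\|g_i\|$ equal, and that $B\le1+\operatorname{Tr}(H)/\lambda_{\max}$. Then*
$$\frac{B}{512\operatorname{Tr}H}\le\eta_{\rm RR}\le\frac{32B}{\operatorname{Tr}H}.$$

The proof is in Appendix B.6.

**Discussion.** The restriction on $B$ is, up to constants, the critical batch size of Ma et al. (2018). Below it, the threshold of RR grows linearly with $B$, with no logarithmic factor in $n$ or $d$. The upper bound is an analogue for shuffling of the trace bound of Wu and Su (2023): if RR is stable at all learning rates up to $\eta$, then $\operatorname{Tr}H\le32B/\eta$.

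## 4 Examples

Two examples with $B=1$ show why Theorem 3.1 does not follow from the usual arguments. We will use the elementary implication
$$\mathbb EH_{\mathcal B}^2\preceq\mathcal LH\quad\Longrightarrow\quad\eta_{\rm iid}\ge2/\mathcal L.\tag{3}$$
It holds for every $B$, because the hypothesis gives $\mathbb E\|(I-\eta H_{\mathcal B})w\|^2\le\|w\|^2-\eta(2-\eta\mathcal L)w^\top Hw$.

**A fixed order loses a factor of $\sqrt n$.** Let $d=n\ge4$ be even. With indices modulo $n$, put $v_i=e_i+e_{i+1}$ and $H_i=I+\sqrt n\,v_iv_i^\top$. Since $V=\sum_iv_iv_i^\top\preceq4I$,
$$\frac1n\sum_iH_i^2=I+\frac2{\sqrt n}V+2V\preceq9H .$$
Hence $\eta_{\rm iid}\ge2/9$ and $\eta_{\rm RR}\ge1/72$, although $\|H_i\|>2\sqrt n$ for every $i$.

Now take $n^{-1/2}<\eta<1$ and use the order $1,\dots,n$ in every epoch. Set $a=\eta\sqrt n/(1-\eta)$ and $J=I-av_1v_1^\top$, and let $Z$ be the shift $e_i\mapsto e_{i+1}$. The epoch matrix is $(1-\eta)^n(Z^{-1}J)^n$. The equation $Z^{-1}Jx=\zeta x$ reads
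$$(\zeta+a)x_1=(1-a)x_2,\qquad x_{j+1}=\zeta x_j\ \ (2\le j<n),\qquad(\zeta^{n-1}+a)x_2=(1-a)x_1 .$$
It has a nonzero solution whenever $(\zeta+a)(\zeta^{n-1}+a)=(1-a)^2$. The left side of this last equation vanishes at $-a$ and tends to $+\infty$ as $\zeta\to-\infty$, so there is a root $\zeta\le-a$.

The epoch matrix thus has spectral radius at least $(\eta\sqrt n)^n>1$. A single random permutation reused in every epoch is also mean-square unstable, since it equals this order with positive probability.

**The squared distance need not decrease.** Let $d=2$, $v=(n^{-1/4},1)^\top$, $H_1=\sqrt n\,vv^\top$, and $H_i=e_2e_2^\top$ for $i\ge2$. One step from $w=e_1$ changes $\mathbb E\|w\|^2$ by $\frac\eta n(\eta\sqrt n\|v\|^2-2)$. This is positive once $\eta\ge2/\sqrt n$, so (3) certifies only learning rates of order $n^{-1/2}$.

The true threshold is much larger. For a matrix $X$, put $a=\|Xe_2\|^2+\|X^\top e_2\|^2$ and $b=\|Xv\|^2+\|X^\top v\|^2$. Splitting one copy of $v$ into its coordinates gives
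$$(v^\top Xv)^2\le4\|Xe_2\|^2+2n^{-1/2}\|X^\top v\|^2.$$
Averaging this with the same bound for $X^\top$, we get
$$\langle X,(\mathbb EH_{\mathcal B}^{\otimes2})X\rangle\le(v^\top Xv)^2+X_{22}^2\le\tfrac52a+n^{-1/2}b\le5\langle X,(H\oplus H)X\rangle .$$
By (2), $\eta_{\rm iid}\ge1/5$, and Theorem 3.1 gives $\eta_{\rm RR}\ge1/80$.

**Conclusion.** The exact stability threshold of independent sampling is a valid guide for reshuffled training, up to a universal constant. This remains true when stability depends on the interaction between examples and individual updates expand strongly.

**Limitation.** The analysis is local and assumes positive semidefinite per-example Hessians and batches of equal size. It does not cover momentum. The constants $16$ and $512$ are not optimized. Our upper bounds concern the first loss of stability, and RR may become stable again at larger learning rates.

## A Related Work

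**Linear stability.** Wu et al. (2018) used second-moment stability to study which minima SGD selects. Ma and Ying (2021) described the moment operators, Dexter et al. (2024) gave instability conditions in terms of Hessian alignment, and Mulayoff and Michaeli (2024) derived (2). Chemnitz and Engel (2025) study the weaker notion of almost sure stability. All of these works use independent batches. Formula (2) is the only result from this literature that Theorem 3.1 needs.

**Convergence of reshuffling.** Nagaraj et al. (2019), Mishchenko et al. (2020), Z. Liu (2026) and Chen and Zhang (2026) give rates for convex finite sums. They treat nonlinear problems globally, which we do not. Their step sizes are bounded in terms of the largest component smoothness. In our setting, nonexpansiveness gives $\eta_{\rm RR}\ge2/\max_{\mathcal B}\|H_{\mathcal B}\|$, and we know of no earlier dimension-free comparison with $\eta_{\rm iid}$ whose constant is independent of $n$. Section 4 shows that $\eta_{\rm iid}$ can also far exceed the step size given by expected smoothness (Gower et al., 2019). Beneventano (2023) and Lok et al. (2024) study the mean dynamics under shuffling.

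**Matrix mean inequalities.** Recht and Ré (2012) proposed comparing products sampled with and without replacement at the same step size. After their conjecture was refuted, Yun et al. (2021) proposed versions for matrices close to the identity. These were addressed by Peng (2026) and X. Liu (2026). Theorem 3.1 allows factors that are indefinite and have large norm, and it pays for this with a constant rescaling of the step size.

**Techniques.** Commuting variables with square zero are a classical way to count self-avoiding walks (see Schott and Staples, 2012). Conjugation by an exponential weight is in the spirit of Combes and Thomas (1973). Theorem 3.3(3) uses the Chebyshev step sizes of Young (1953) as curvatures. The upper bound in Theorem 3.4 combines the determinant argument of Kahan (1958) with averaging over the arcsine law, which Altschuler and Parrilo (2024) use for random step sizes.

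## B Proofs

### B.1 Notation and lemmas

Write $(n)_r=n(n-1)\cdots(n-r+1)$. In this subsection and the next, $A_1,\dots,A_n$ are positive semidefinite and $\Gamma=\sum_iA_i\succ0$. We set
$$A_U=\sum_{i\in U}A_i,\qquad K_i=A_i\oplus A_i-A_i\otimes A_i,$$
so that $(I-A_i)^{\otimes2}=I-K_i$. Products over time have later factors on the left. The classical facts we use are stated in B.7.

**Lemma B.1 (Curvature of a subset).** *Suppose that*
$$\sum_iA_i\otimes A_i\preceq c\,(\Gamma\oplus\Gamma).\tag{4}$$
*Then $A_U\preceq\frac s2|U|\,I+\frac cs\Gamma$ for every $U\subseteq[n]$ and $s>0$.*

*Proof.* Let $v$ be a unit vector. Testing (4) on $v\otimes v$ gives $\sum_i(v^\top A_iv)^2\le2c\,v^\top\Gamma v$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
$$v^\top A_Uv\le\sqrt{2c\,|U|\,v^\top\Gamma v}\le\frac s2|U|+\frac cs\,v^\top\Gamma v.\qquad\square$$

The next lemma handles the constraint that batches have exactly $B$ elements.

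**Lemma B.2 (A bounded mixing variable).** *For every integer $1\le R\le n/2$, there is a finitely supported random variable $\theta\in[\frac12,\frac{15}2]$ with $\mathbb E\theta^r=n^r/(n)_r$ for $0\le r\le R$.*

*Proof.* Put $\alpha=n-R$ and $q=\lfloor R/2\rfloor+1$. Let $x_j$ and $\omega_j$ be the nodes and weights of the $q$-point Gauss rule for the weight $x^\alpha e^{-x}$. Since $R\le2q-1$, we have $\sum_j\omega_jx_j^{R-r}=(n-r)!$ for $0\le r\le R$. Let $\theta=n/x_j$ with probability $\omega_jx_j^R/n!$. These probabilities sum to one, and $\theta$ has the required moments.

It remains to show that $x_j\in[2n/15,2n]$. Define
$$a_k^\pm=2k+\alpha\pm2\sqrt{k(k+\alpha)}=2k+\alpha\pm\sqrt{(2k+\alpha)^2-\alpha^2}.$$
For $k\le q-1$ we have $2k+\alpha\le n$ and $\alpha\ge n/2$. Hence $a_k^+\le(1+\sqrt3/2)n\le15n/8$ and $a_k^-=\alpha^2/a_k^+\ge2n/15$.

The nodes are the eigenvalues of the tridiagonal matrix in B.7. The Gershgorin interval of its row $k<q-1$ has endpoints $\frac12(a_k^\pm+a_{k+1}^\pm)$. That of the last row has endpoints $\frac12(a_{q-1}^\pm+2q+\alpha)$, where $2q+\alpha\in\{n+1,n+2\}$. All these endpoints lie in $[2n/15,2n]$. $\square$

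**The enlarged space.** Let $\mathcal F=(\mathbb R^2)^{\otimes n}$. Its standard basis $\{e_U\}$ is indexed by subsets $U\subseteq[n]$, where $i\in U$ means that factor $i$ carries the second basis vector. Put
$$N=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&1\end{pmatrix},$$
and let $N_i,E_i$ be these matrices acting on factor $i$. The $N_i$ commute, $N^2=0$, and the top left entry of $N$ is one. Therefore
$$\langle e_\emptyset,N_{i_1}\cdots N_{i_r}e_\emptyset\rangle=\mathbf 1\{i_1,\dots,i_r\text{ are distinct}\}.\tag{5}$$

For an operator $\mathcal X$ on $\mathbb R^d\otimes\mathbb R^d\otimes\mathcal F$, define its compression $[\mathcal X]=(I\otimes e_\emptyset)^\top\mathcal X(I\otimes e_\emptyset)$. It satisfies $\|[\mathcal X]\|\le\|\mathcal X\|$. For $h>0$ and $\beta\in[0,1]$, set
$$\mathcal T_{h,\beta}=I-h\sum_iK_i\otimes N_i+\beta h^2\sum_{i\ne j}(A_i\otimes A_j)\otimes N_iN_j ,$$
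where the last sum is over ordered pairs.

**Lemma B.3 (Representation of an epoch).**

*(a) If $\pi$ is a uniform permutation, then*
$$\mathbb E\prod_{t=1}^n(I-A_{\pi(t)})^{\otimes2}=\lim_{M\to\infty}[\mathcal T_{1/M,\,0}^M].$$

*(b) If $m\le n/2$ and $\theta$ is given by Lemma B.2 with $R=m$, then*
$$\mathbb E\prod_{t=1}^m(I-A_{\pi(t)})^{\otimes2}=\mathbb E_\theta[\mathcal T_{\theta/n,\,0}^m].$$

*(c) If $n=mB$ with $B\ge4$, and $\theta$ is given by Lemma B.2 with $R=2m$, then*
$$\mathbb E\prod_{t=1}^m(I-A_{\mathcal B_t})^{\otimes2}=\mathbb E_\theta[\mathcal T_{\theta/m,\,1-1/B}^m].$$

*Proof.* Let $W_r$ be the sum of $K_{i_r}\cdots K_{i_1}$ over all sequences of $r$ distinct indices, with $W_0=I$. Expanding the products and using (5) gives, for $m\le n$,
$$\mathbb E\prod_{t=1}^m(I-K_{\pi(t)})=\sum_{r=0}^m(-1)^r\frac{\binom mr}{(n)_r}W_r,\qquad[\mathcal T_{h,0}^M]=\sum_{r=0}^n(-1)^r\binom Mrh^rW_r .$$
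Part (a) follows from $\binom MrM^{-r}\to1/r!=\binom nr/(n)_r$. Part (b) follows from $\mathbb E(\theta/n)^r=1/(n)_r$.

For (c), write
$$(I-A_{\mathcal B_t})^{\otimes2}=I-\sum_i\mathbf 1\{i\in\mathcal B_t\}K_i+\sum_{i\ne j}\mathbf 1\{i,j\in\mathcal B_t\}\,A_i\otimes A_j .$$
A term in the expanded product selects $r_t\in\{0,1,2\}$ indices at step $t$. Let $r=\sum_tr_t\le2m$, and let $s$ be the number of steps with $r_t=2$. The product of the indicators has expectation zero if an index is repeated. Otherwise its expectation is
$$\frac{\prod_t(B)_{r_t}}{(n)_r}=\frac{B^r(1-1/B)^s}{(n)_r}.$$
By (5), the same signed term of $[\mathcal T^m_{h,\beta}]$ has coefficient zero if an index is repeated, and $h^r\beta^s$ otherwise. Take $h=\theta/m=B\theta/n$ and $\beta=1-1/B$. Averaging over $\theta$ makes the two coefficients equal. $\square$

### B.2 A contraction estimate

**Proposition B.4.** *Assume (4). Let $h>0$, $\beta\in[0,1]$ and $M\in\mathbb N$, and define*
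$$g=h\|\Gamma\|,\qquad b=\tfrac52+\tfrac52c+\tfrac{25}8g,\qquad\kappa=\tfrac58-\tfrac54c-7.05\,chM-\left(\tfrac{25}8+b^2\right)g .$$
*If $\kappa\ge0$, then*
$$\|[\mathcal T_{h,\beta}^M]\|\le\exp\big(-2\kappa hM\lambda_{\min}(\Gamma)\big).$$

*Proof.* **Step 1: changing the norm.** Let $\mathcal N=I\otimes\sum_iE_i$. If $y=\sum_Uy_U\otimes e_U$, then $\mathcal N$ multiplies $y_U$ by $|U|$. For $0\le t\le M$, put
$$\delta=\frac{2\log2}M,\qquad\sigma_t=-\log2+t\delta,\qquad\mathcal T_t=e^{-\sigma_t\mathcal N}\,\mathcal T_{h,\beta}\,e^{\sigma_t\mathcal N}.$$
The exponentials telescope:
$$\prod_{t=1}^M\big(\mathcal T_te^{-\delta\mathcal N}\big)=e^{-\sigma_M\mathcal N}\,\mathcal T_{h,\beta}^M\,e^{\sigma_0\mathcal N}.$$
The two outer factors act as the identity on the $e_\emptyset$ component, so the compression of this product is $[\mathcal T_{h,\beta}^M]$. Writing $\gamma=\lambda_{\min}(\Gamma)$, it suffices to prove that, for each $t$,
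$$\|\mathcal T_te^{-\delta\mathcal N}\|\le e^{-2\kappa h\gamma}.\tag{6}$$

The operator $\mathcal T_t$ is obtained from $\mathcal T_{h,\beta}$ by replacing $N$ with
$$\widetilde N=\begin{pmatrix}1&-e^{\sigma_t}\\e^{-\sigma_t}&-1\end{pmatrix}.$$
Since $|\sigma_t|\le\log2$, we have $\cosh\sigma_t\le5/4$ and $|\sinh\sigma_t|\le3/4$. The matrix $\widetilde N$ has rank one and norm $2\cosh\sigma_t\le5/2$. Its symmetric part $\widetilde N_{\rm s}$ satisfies
$$\tfrac58I-\tfrac{25}8E\ \preceq\ \widetilde N_{\rm s}=\begin{pmatrix}1&-\sinh\sigma_t\\-\sinh\sigma_t&-1\end{pmatrix}\ \preceq\ \tfrac54I.\tag{7}$$
The upper bound holds because the eigenvalues are $\pm\cosh\sigma_t$. For the lower bound, the difference has diagonal entries $3/8$ and $3/2$, and determinant $9/16-\sinh^2\sigma_t\ge0$.

**Step 2: the size of one step.** Write $\mathcal T_t=I-\mathcal K$ and $\mathcal K=\mathcal S-\mathcal D-\mathcal P$, where
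$$\mathcal S=h\sum_i(A_i\oplus A_i)\otimes\widetilde N_i,\qquad\mathcal D=h\sum_i(A_i\otimes A_i)\otimes\widetilde N_i,$$
$$\mathcal P=\beta h^2\sum_{i\ne j}(A_i\otimes A_j)\otimes\widetilde N_i\widetilde N_j .$$
Let $G=h(\Gamma\oplus\Gamma)$ and $\|y\|_G^2=\langle y,(G\otimes I)y\rangle$. Note that $2h\gamma I\preceq G\preceq2gI$.

Suppose that $P_a\succeq0$, $\sum_aP_a\preceq sG$ and $\|Z_a\|\le z$. Then Cauchy–Schwarz gives
$$\Big|\Big\langle x,\sum_a(P_a\otimes Z_a)y\Big\rangle\Big|\le z\sum_a\|(P_a^{1/2}\otimes I)x\|\,\|(P_a^{1/2}\otimes I)y\|\le sz\,\|x\|_G\|y\|_G .\tag{8}$$
The positive semidefinite coefficients in $\mathcal S$ sum to $G$. Those in $\mathcal D$ sum to at most $cG$, by (4). Those in $\mathcal P$ sum to at most $h^2\,\Gamma\otimes\Gamma\preceq\frac g2G$. Hence (8) yields $|\langle x,\mathcal Ky\rangle|\le b\|x\|_G\|y\|_G$. Taking $x=\mathcal Ky$ and using $G\preceq2gI$, we obtain
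$$\|\mathcal Ky\|^2\le2gb^2\|y\|_G^2.\tag{9}$$

**Step 3: the decrease in one step.** The coefficients in $\mathcal S$ and $\mathcal D$ are symmetric, so their quadratic forms involve only $\widetilde N_{\rm s}$. By (7) and (8),
$$\langle y,\mathcal Dy\rangle\le\tfrac54c\|y\|_G^2,\qquad\langle y,\mathcal Py\rangle\le\tfrac{25}8g\|y\|_G^2,$$
$$\langle y,\mathcal Sy\rangle\ge\tfrac58\|y\|_G^2-\tfrac{25}8h\sum_U\langle y_U,(A_U\oplus A_U)y_U\rangle .$$
Lemma B.1 with $s=8\delta/(25h)$ gives
$$\tfrac{25}8h\,(A_U\oplus A_U)\preceq\delta|U|\,I+\left(\tfrac{25}8\right)^2\frac{ch}\delta\,G\preceq\delta|U|\,I+7.05\,chM\,G,$$
because $(25/8)^2/(2\log2)<7.05$. Combining these bounds with (9),
$$\begin{aligned}
\|\mathcal T_ty\|^2&=\|y\|^2-2\langle y,\mathcal Ky\rangle+\|\mathcal Ky\|^2\\
&\le\|y\|^2-2\kappa\|y\|_G^2+2\delta\langle y,\mathcal Ny\rangle\\
&\le\sum_U\big(1-4\kappa h\gamma+2\delta|U|\big)\|y_U\|^2\\
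&\le e^{-4\kappa h\gamma}\|e^{\delta\mathcal N}y\|^2 .
\end{aligned}$$
The last line uses $1+x\le e^x$. This proves (6). $\square$

### B.3 Proof of Theorem 3.1

Put $\epsilon=\eta/\eta_{\rm iid}$. Formula (2) has two consequences:
$$\eta^2\sum_iH_i^{\otimes2}\preceq\frac\epsilon p\,n\eta\,(H\oplus H),\qquad\eta\lambda_{\max}\le2\epsilon.\tag{10}$$
The first follows by dropping $(1-p)H^{\otimes2}\succeq0$. For the second, test (2) on $v\otimes v$, with $v$ a unit top eigenvector of $H$, and apply Jensen's inequality. Also $pB=(n-B)/(n-1)\ge1/2$, since $m\ge2$.

**Case $B=1$.** Take $A_i=\eta H_i$, so $\Gamma=n\eta H$. Here $p=1$, and (4) holds with $c=1/16$. Apply Proposition B.4 with $h=1/M$ and $\beta=0$. As $M\to\infty$, we have $g\to0$ and
$$\kappa\to\frac58-\frac{8.3}{16}>\frac1{10}.$$
Lemma B.3(a) gives $\|T_{\rm RR}\|\le e^{-n\eta\mu/5}$.

**A common estimate for $B\ge2$.** In both remaining cases we will have $\epsilon\le1/512$ and
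$$c\le6\epsilon,\qquad chM\le15\epsilon,\qquad g\le15\epsilon,\qquad hM\lambda_{\min}(\Gamma)\ge\tfrac12m\eta\mu.\tag{11}$$
These bounds give $b^2<6.9$ and
$$\kappa\ge\frac58-\frac{7.5+15\,(7.05+3.125+6.9)}{512}>\frac1{10}.$$
Under (11), Proposition B.4 therefore yields
$$\|[\mathcal T^M_{h,\beta}]\|\le e^{-m\eta\mu/10}.\tag{12}$$

**Case $B\ge4$.** Take $A_i=\eta H_i/B$, so $\Gamma=m\eta H$. By (10) and $pB\ge1/2$, condition (4) holds with $c=2\epsilon$. Let $M=m$ and $h=\theta/m$, with $\theta\in[\frac12,\frac{15}2]$. Then
$$chM=2\epsilon\theta,\qquad g=\theta\eta\lambda_{\max}\le2\epsilon\theta,\qquad hM\lambda_{\min}(\Gamma)=\theta m\eta\mu.\tag{13}$$
Thus (11) holds for every such $\theta$. Averaging (12) by Lemma B.3(c) proves the claim.

**Case $B\in\{2,3\}$.** Take $A_i=\eta H_i$, so $\Gamma=n\eta H$ and (4) holds with $c=2B\epsilon\le6\epsilon$. With $M=m$ and $h=\theta/n$, the relations (13) hold again. By Lemma B.3(b) and (12), the operator
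$$T'=\mathbb E\prod_{t=1}^m(I-\eta H_{\pi(t)})^{\otimes2}$$
satisfies $\|T'\|\le e^{-m\eta\mu/10}$.

Let $\Psi_k$ be the product of $k$ epochs of RR. Choose one uniform member of each batch, independently given the batches. Let $\Psi_k'$ be the product in which each $H_{\mathcal B}$ is replaced by the Hessian of the chosen member. Then $\mathbb E[\Psi_k'\mid\text{batches}]=\Psi_k$. In each epoch the chosen members form a uniform sequence of $m$ distinct indices, and different epochs are independent. Jensen's inequality and (1) give
$$\|T_{\rm RR}\|^k\le\mathbb E\|\Psi_k\|_F^2\le\mathbb E\|\Psi_k'\|_F^2\le d\,\|T'\|^k .$$
Taking $k$-th roots and letting $k\to\infty$ shows that $\|T_{\rm RR}\|\le\|T'\|$.

In all cases, the bound on the second moment follows from $\mathbb E[w_kw_k^\top]=T_{\rm RR}^k(w_0w_0^\top)$. $\square$

### B.4 Proof of Corollary 3.2

Write $w=(u,z)$, with $u\in\ker H$ and $z\in(\ker H)^\perp$. Near $0$, the manifold is a graph $z=\varphi(u)$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Use the coordinates $(u,v)$, where $v=z-\varphi(u)$.

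Each of the finitely many epoch maps is $C^1$, fixes every point $(u,0)$, and has derivative $\operatorname{diag}(I,\Phi)$ at the origin. It therefore has the form
$$(u^+,v^+)=(u,\Phi v)+o(\|v\|)\qquad\text{as }(u,v)\to0 .$$
By Theorem 3.1, the series $P=\sum_{k\ge0}T_{\rm RR}^k(I)\succeq I$ converges. Since $\Phi^\top$ has the law of $\Phi$, we have $\mathbb E[\Phi^\top P\Phi]=P-I$. Hence there are $r>0$, $\rho\in(0,1)$ and $C<\infty$ such that, on the ball of radius $r$,
$$\mathbb E\|v^+\|_P^2\le\rho^2\|v\|_P^2,\qquad\|(u^+,v^+)-(u,v)\|\le C\|v\|_P .$$

Let $\tau$ be the first epoch that starts outside this ball. Then $\mathbb E[\|v_k\|_P^2\mathbf 1\{k<\tau\}]\le\rho^{2k}\|v_0\|_P^2$, so
$$\mathbb E\sum_{k<\tau}\|v_k\|_P\le\frac{\|v_0\|_P}{1-\rho}.$$
For a start within distance $r/2$ of the origin, leaving the ball requires a path of length at least $r/2$. Thus
$$\Pr(\tau<\infty)\le\frac{2C\|v_0\|_P}{r(1-\rho)},$$
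which tends to zero with $w_0$. On $\{\tau=\infty\}$, almost surely the path has finite length and $v_k\to0$. The epoch iterates then converge to a point of $\mathcal M$. The iterates within epochs have the same limit, because each update is continuous and fixes that point. $\square$

### B.5 Proof of Theorem 3.3

**Part 1.** Take
$$H_1=H_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad H_3=\begin{pmatrix}0.15&0\\0&2.1\end{pmatrix}.$$
At $\eta=1$, examples 1 and 2 swap the coordinates, and example 3 applies $\operatorname{diag}(0.85,-1.1)$. Under independent sampling, the vector of expected squared coordinates is multiplied at each step by
$$Q=\frac13\begin{pmatrix}0.7225&2\\2&1.21\end{pmatrix}.$$
This matrix is symmetric and entrywise nonnegative. Moreover $I-Q\succ0$, because $2.2775\cdot1.79>4$. Its spectral radius is therefore below one.

Under RR, an epoch multiplies the second coordinate by $-1.1$ if example 3 comes first or last, and by $0.85$ otherwise. The expected logarithm of the absolute multiplier is
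$$\tfrac13\log(1.1^2\cdot0.85)=\tfrac13\log1.0285>0 .$$
By the strong law of large numbers, this coordinate diverges almost surely unless it starts at zero.

**Part 2.** Let $0<\eta_0<\eta_{\rm RR}$. For $\eta\in(0,\eta_0]$, the matrix $\mathbb E\Phi$ is symmetric and its powers tend to zero, so its norm is below one. Let $v$ be a unit top eigenvector of $H$. The polynomial $f(\eta)=v^\top(\mathbb E\Phi)v$ has degree at most $m$, satisfies $|f|\le1$ on $[0,\eta_0]$, and has $f'(0)=-m\lambda_{\max}$.

Markov's polynomial inequality gives $m\lambda_{\max}\le2m^2/\eta_0$. Hence $\eta_{\rm RR}\le2m/\lambda_{\max}$. Since $H_{\mathcal B}\preceq mH$, condition (3) holds with $\mathcal L=m\lambda_{\max}$. This gives $2m/\lambda_{\max}\le m^2\eta_{\rm iid}$.

**Part 3.** Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of the first kind. For $s>0$, the polynomial
$$f_s(\eta)=\frac{\mathrm{Ch}_n(1+s-2\eta)}{\mathrm{Ch}_n(1+s)}$$
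has $n$ positive roots and equals one at zero. So $f_s(\eta)=\prod_i(1-\eta h_i)$ for some $h_i>0$. Take $d=1$ and $H_i=h_i$. Every epoch multiplies $w$ by $f_s(\eta)$, and $|f_s|<1$ on $(0,1]$. Hence $\eta_{\rm RR}\ge1$.

Recall that $\mathrm{Ch}_n'(1)=n^2$ and $\mathrm{Ch}_n''(1)=n^2(n^2-1)/3$. As $s\to0$,
$$\sum_ih_i=-f_s'(0)\to2n^2,\qquad\sum_ih_i^2=f_s'(0)^2-f_s''(0)\to\frac{8n^4+4n^2}3 .$$
Therefore $\lambda_{\max}\to2n$ and, by (2),
$$\eta_{\rm iid}=\frac{2\sum_ih_i}{\sum_ih_i^2}\to\frac3{2n^2+1}<\frac3{2n^2}.$$
Taking $s$ small and using Part 2 proves both claims. $\square$

### B.6 Proof of Theorem 3.4

Put $S=\operatorname{Tr}H=\|g_i\|^2$, so that $\lambda_{\max}\le S$ and $(B-1)\lambda_{\max}\le S$.

**Lower bound.** Since $H_i^2=SH_i$ and $p\le1/B$,
$$\mathbb EH_{\mathcal B}^2=(1-p)H^2+pSH\preceq\frac{(B-1)\lambda_{\max}+S}B\,H\preceq\frac{2S}BH .$$
By (3), $\eta_{\rm iid}\ge B/S$. Theorem 3.1 gives the lower bound.

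**Upper bound.** Draw a uniform batch, and let $y\ge0$ be a uniformly chosen eigenvalue of its normalized Gram matrix $(g_i^\top g_j/S)_{i,j\in\mathcal B}$. Then $\mathbb Ey=1$. For each $i$ we have $\sum_{j\ne i}(g_i^\top g_j/S)^2\le n\lambda_{\max}/S-1$. Therefore
$$\mathbb Ey^2\le1+(B-1)\frac{n\lambda_{\max}/S-1}{n-1}\le1+(B-1)\frac{\lambda_{\max}}S\le2 .$$

Let $0<\eta<\eta_{\rm RR}$. The arithmetic–geometric mean inequality for singular values gives
$$\mathbb E\|\Psi_k\|_F^2\ge d\,\big(\mathbb E|\det\Phi|^{2/d}\big)^k .$$
Stability forces $\mathbb E|\det\Phi|^{2/d}<1$. By Jensen's inequality,
$$0\ge\mathbb E\log|\det\Phi|=n\,\mathbb E\log|1-\eta Sy/B| .\tag{14}$$

Let $\nu$ be the arcsine law on $[0,1]$. For $x\ge1$, the identity in B.7 gives $\int\log|1-sx|\,d\nu(s)=\log(x/4)$. For $0\le x\le1$, this integral is at least $\int\log(1-s)\,d\nu(s)=-\log4$. In both cases it is at least $\log(1+x)-\log8$.

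Put $a=\eta_{\rm RR}S/B$, which is finite by Theorem 3.3. Integrating (14) at $\eta=s\eta_{\rm RR}$ against $\nu$ yields
$$\mathbb E\log(1+ay)\le\log8 .$$
The function $\psi(y)=\int_0^a(1+ty)^{-1}dt$ is convex and decreasing, and $y\psi(y)=\log(1+ay)$. Since $\mathbb Ey=1$, weighting by $y$ defines a probability law. Jensen's inequality under that law gives
$$\mathbb E\log(1+ay)=\mathbb E[y\psi(y)]\ge\psi(\mathbb Ey^2)\ge\tfrac12\log(1+2a).$$
Thus $1+2a\le64$, and $a<32$. $\square$

### B.7 Results quoted from the literature

Besides formula (2) of Mulayoff and Michaeli (2024), the proofs use three classical facts.

**Gauss–Laguerre quadrature** (see Golub and Welsch, 1969). For $\alpha>-1$ and $q\ge1$, there are positive nodes $x_1,\dots,x_q$ and positive weights $\omega_1,\dots,\omega_q$ such that
$$\sum_j\omega_jf(x_j)=\int_0^\infty f(x)x^\alpha e^{-x}dx$$
for every polynomial $f$ of degree at most $2q-1$. The nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2k+\alpha+1$ for $0\le k<q$, and off-diagonal entries $\sqrt{k(k+\alpha)}$ for $1\le k<q$.

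**Markov's polynomial inequality.** If a real polynomial $f$ has degree at most $m$ and $|f|\le1$ on $[0,a]$, then $|f'|\le2m^2/a$ on $[0,a]$.

**The arcsine potential.** For $d\nu(s)=ds/(\pi\sqrt{s(1-s)})$ and every $z\in[0,1]$,
$$\int_0^1\log|z-s|\,d\nu(s)=-\log4 .$$
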